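# On the Optimal Number of Best Responses for Solving Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-one dilated entropy (DilEnt) is the optimal regularizer for online learning in extensive-form games. Solving a fixed game is a different task, and regret lower bounds do not apply to it. We ask how many best responses of the opponent are needed to find an $\epsilon$-optimal strategy in a given sequence-form strategy space. The answer is $\Theta(\ln|\mathcal V_k|)$, where $k=\lceil\epsilon^{-2}\rceil$ and $\mathcal V_k$ is the set of sums of $k$ pure strategies. The constants are universal, the upper bound is deterministic, and the lower bound holds for randomized algorithms. The guarantees of mirror descent with DilEnt and of the center-of-gravity method correspond to the two trivial bounds on $|\mathcal V_k|$. On some strategy spaces both are almost quadratically larger than the truth. Our algorithm is a cutting-plane method that replaces volume by a potential built from a dilated Bose–Einstein entropy. It also extends to Lipschitz variational inequalities, with $k$ of order $1/\epsilon$.

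## 1 Introduction

Large zero-sum extensive-form games (EFGs) are usually solved by first-order methods over the sequence-form strategy space $\mathcal Q$, also called a treeplex. Fan, Kroer, and Farina [1] introduced a pair of treeplex norms for analyzing these methods. In those norms, DilEnt has diameter-to-strong-convexity ratio at most $\ln|\mathcal V|$, where $\mathcal V$ is the set of reduced pure strategies. They proved this ratio optimal up to logarithmic factors, and Soleymani et al. [2] proved it optimal up to constants.

Both optimality results concern an adversary that draws fresh rewards in every round. In equilibrium computation the game is fixed. We maximize the concave function that gives the payoff of a strategy against a best response, and each best response supplies one supergradient. Online mirror descent (OMD) with DilEnt reaches accuracy $\epsilon$ after $O(\epsilon^{-2}\ln|\mathcal V|)$ best responses. The center-of-gravity method needs $O(N\ln(1/\epsilon))$, where $N$ is the number of terminal sequences. This leads to our question:

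> *On a given treeplex, how many best responses does the best first-order method need?*

We show that the answer is a count. Let

$$\mathcal V_k:=\{v_1+\dots+v_k: v_i\in\mathcal V\},\qquad B_k:=\ln|\mathcal V_k|.$$

Thus $|\mathcal V_k|$ is the Ehrhart polynomial of $\mathcal Q$. The optimal number of best responses is $\Theta(B_k)$ at $k=\lceil\epsilon^{-2}\rceil$.

| Method | Best responses | Corresponding count |
|---|---|---|
| OMD with DilEnt [1] | $O(k\ln\lvert\mathcal V\rvert)$ | $\lvert\mathcal V_k\rvert\le\lvert\mathcal V\rvert^k$ |
| Center of gravity [3] | $O(N\ln(k+1))$ | $\lvert\mathcal V_k\rvert\le(k+1)^N$ |
| **This paper** (with matching lower bound) | $\Theta(\ln\lvert\mathcal V_k\rvert)$ | exact |

*Table 1: Oracle calls for accuracy $\epsilon$, with $k=\lceil\epsilon^{-2}\rceil$.*

The difference can be polynomial. Suppose the player has $n^2$ actions that end the game, and one more action that leads to one of $n$ binary decisions. At $k=n$, both earlier guarantees are at least of order $n^2$. However, $(k+1)^n\le|\mathcal V_k|\le\binom{n^2+k}{k}(k+1)^n$, so the true complexity is $\Theta(n\ln n)$.

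We make three contributions.

- We give a deterministic method that uses $O(B_k)$ best responses (Theorem 7). It rests on a Grünbaum-type inequality that exploits strong convexity and dimension together (Lemma 6).
- We prove a matching lower bound for randomized algorithms, on every treeplex and for every $\epsilon$ below a universal constant (Theorem 11).
- With gradient access to both players, the same method finds an $\epsilon$-Nash equilibrium in $O(B^{(1)}_k+B^{(2)}_k)$ evaluations, where $k=\lceil1/\epsilon\rceil$ and superscripts denote players (Theorem 8).

## 2 Related Works

**Regularizers for treeplexes.** Dilated regularizers originate with Hoda et al. [4]. The works closest to ours are [1, 2], which identify $B_1=\ln|\mathcal V|$ as the parameter governing regret. We borrow two arguments from [1]: the telescoping of a kernel-weighted dilated entropy, and the comparison of tree size with leaf count. Our Lemma 1 is a combinatorial counterpart of the lower bound in [2].

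**Oracle complexity.** Nemirovski and Yudin [3] identified a mirror-descent regime and a cutting-plane regime for $\ell_p$ balls. Braun, Guzmán, and Pokutta [5] gave sharp randomized lower bounds through string guessing. Our Lemma 10 adapts their argument to boxes with unequal sides; see also the fat-shattering bound of [6]. For the simplex, Klein and Young [7] bound the number of best responses from below, and Grønlund, Larsen, and Mathiasen [8] determine how many must be retained in a solution. Recent work treats oracle complexity across all dimensions [9], and obtains offline rates better than online ones when the domain and the norm are mismatched [10]. We know of no earlier characterization for general treeplexes, even up to logarithmic factors.

**Geometric tools.** Our potential is a regularized form of the Wills functional [11]. Related intrinsic-volume potentials appear in contextual search [12]. Barvinok and Hartigan [13] use the Bose–Einstein entropy to count lattice points. The diagram in Lemma 2 is Greene's partition [14] for a series-parallel order. The cut in Theorem 8 follows Solodov and Svaiter [15].

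## 3 Preliminaries

**General notation.** Absolute values and inequalities between vectors are entrywise. Asymptotic notation hides only universal constants, and $k$ is always a positive integer.

**Strategies and transition kernels.** A tree-form decision process has decision points $j\in\mathcal J$ with action sets $\mathcal A_j$. Its sequences are the root $\varnothing$ and the pairs $ja$. A sequence $\sigma$ is followed by a set $\mathcal C_\sigma$ of decision points, and is terminal if this set is empty. Let $\mathcal E$ be the set of terminals and $N=|\mathcal E|$.

Strategies $x\in\mathcal Q$ and kernels $y\in\mathcal Y$ are nonnegative, equal $1$ at the root, and satisfy

$$x[j]=\sum_a x[ja],\quad x[j]=x[\sigma]\ \ (j\in\mathcal C_\sigma),\qquad y[ja]=y[j],\quad y[\sigma]=\sum_{j\in\mathcal C_\sigma}y[j]\ \ (\sigma\notin\mathcal E).$$

We identify both with their restrictions to $\mathcal E$, so that $\langle x,y\rangle=1$. The pure strategies are $\mathcal V=\mathcal Q\cap\{0,1\}^{\mathcal E}$, and we assume $|\mathcal V|\ge2$. We write $n_\sigma$ for the number of pure strategies of the subtree at $\sigma$.

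**Treeplex norms.** Define

$$\|u\|_{\mathcal H,1}=\max_{y\in\mathcal Y}\langle|u|,y\rangle,\qquad \|u\|_{\mathcal H,\infty}=\max_{x\in\mathcal Q}\langle|u|,x\rangle.$$

A reward vector $w$ is *feasible* if $0\le w\le y$ for some $y\in\mathcal Y$. We use the following facts from [1].

- The two norms are dual, and feasible reward vectors satisfy $\|w\|_{\mathcal H,\infty}\le1$.
- Every $x\in\mathcal Q$ satisfies $\sum_{j,a}x[ja]\ln(x[j]/x[ja])\le\ln|\mathcal V|$.
- In a two-player game with payoffs in $[0,1]$, a player's reward vector is $1$-Lipschitz in the opponent's strategy, from the opponent's treeplex $\ell_1$ norm to the player's treeplex $\ell_\infty$ norm.

**Normalization.** We assume that every decision point has at least two actions, and that every nonterminal sequence other than the root has at least two children. This loses no generality. A decision point $j\in\mathcal C_\sigma$ with a single action $a$ can be replaced in $\mathcal C_\sigma$ by $\mathcal C_{ja}$. A sequence $ja$ with a single child can be replaced by that child's actions, as in [1]. Up to a linear bijection of $\mathcal Q$, both operations preserve pure strategies, distances, and feasible reward functions.

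**Sums of pure strategies.** The set $\mathcal Q$ is the unit-flow polytope of a series-parallel network with edge set $\mathcal E$: actions are composed in parallel and observations in series. Integrality of network flows gives two facts. First, $\mathcal V_k=k\mathcal Q\cap\mathbb Z^{\mathcal E}$. Second, each $z\in k\mathcal Q$ is the mean of a random $Z\in\mathcal V_k$ with $\lfloor z\rfloor\le Z\le\lceil z\rceil$. The sequence $B_k$ is nondecreasing and subadditive, so multiplying $k$ by a constant changes $B_k$ by at most a constant factor.

**Best-response oracles.** From one player's side, a zero-sum game with payoffs in $[0,1]$ is a finite list $\mathcal W$ of feasible reward vectors, one for each pure strategy of the opponent. Every such list is realized by an EFG: the opponent secretly picks $w\le y$, chance follows $y$, and terminal $\sigma$ pays $w[\sigma]/y[\sigma]$. Put

$$f(x)=\min_{w\in\mathcal W}\langle w,x\rangle.$$

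On query $x\in\mathcal Q$, the oracle returns the first minimizer in the list. An algorithm knows $\mathcal Q$ and sees the game only through this oracle. Let $\mathrm{BR}(\mathcal Q,\epsilon)$ be the least number of calls with which a randomized algorithm finds, in every game and with probability at least $2/3$, a strategy $\hat x$ with $f(\hat x)\ge\max f-\epsilon$.

## 4 Sums of Pure Strategies

This section gives two descriptions of $B_k$ up to constants. The proofs are in Appendix A.

A *bundle* is a set $G$ of sequences $ja$ with a common $j$ such that $n_G:=\sum_{\sigma\in G}n_\sigma\ge2$. We view it as a decision process that starts at $j$ and offers only the actions in $G$. Write $z[G]=\sum_{\sigma\in G}z[\sigma]$. Every bundle projects onto a large cube.

**Lemma 1.** *For every bundle $G$ there are $d_G\ge\frac13\log_2 n_G$ vectors $b_1,\dots,b_{d_G}$ such that each $|b_l|$ is a kernel of $G$, and every element of $\{\pm1\}^{d_G}$ equals $(\langle b_l,v\rangle)_l$ for some pure strategy $v$ of $G$.*

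We extend these vectors by zero to $\mathcal E$ and call them the *cells* of $G$. A family of bundles is *disjoint* if no terminal lies in or below two of its members. Define

$$W_k:=\max_{z\in k\mathcal Q}\ \max_{\mathcal G\text{ disjoint}}\ \sum_{G\in\mathcal G}\ln n_G\cdot\ln(1+z[G]).$$

The symmetry between strategies and kernels lets us arrange cells so that strategies act on rows and kernels act on columns.

**Lemma 2.** *Fix a disjoint family attaining $W_k$. Some of its cells can be arranged in a Young diagram with at most $k$ rows and column heights $h_1\ge h_2\ge\cdots$ so that:*

*(a) for each row $s$, some $v_s\in\mathcal V$ has $v_s[G]=1$ for every bundle $G$ with a cell in that row;*

*(b) for each column, the sum of $|b|$ over its cells $b$ is at most some $y\in\mathcal Y$;*

*(c) $Y_k:=\sum_l h_l\ln(1+k/h_l)$ satisfies $W_k\le3Y_k\le18B_k$.*

For the reverse comparison, let

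$$g(t):=(1+t)\ln(1+t)-t\ln t,\qquad S(z):=\sum_{j\in\mathcal J}\Big(\sum_{a\in\mathcal A_j}g(z[ja])-g(z[j])\Big).$$

The value $g(t)$ is the largest entropy of a nonnegative integer random variable with mean $t$. We call $S$ the *dilated Bose–Einstein entropy*. Also put $\nu(z):=\sum_{\sigma\in\mathcal E}\min\{1,z[\sigma]\}$.

**Lemma 3.** *We have $B_k\le36W_k$. Moreover, $S(z)\le36W_k$ and $\nu(z)\le72W_k$ for all $z\in k\mathcal Q$.*

Hence $B_k$, $W_k$, and $Y_k$ agree up to universal constants.

## 5 Metric Properties of the Dilated Bose–Einstein Entropy and Improved Oracle Bounds

Where reach probabilities are below $1/k$, the function $-S(kx)$ behaves like $k$ times DilEnt. Above that threshold it is flatter, which reduces its range but costs strong convexity. We restore the lost curvature with a quadratic term whose center $\theta\in\mathbb R^{\mathcal E}$ will be integrated out:

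$$U(x,\theta):=-S(kx)+\tfrac12\|kx-\theta\|_2^2 .$$

The proofs for this section are in Appendix B.

**Lemma 4.** *The function $U$ is jointly convex. For each $\theta$, it is $k$-strongly convex in $x\in\mathcal Q$ with respect to $\|\cdot\|_{\mathcal H,1}$.*

For a nonempty compact convex $K\subseteq\mathcal Q$, let $U_K(\theta)=\min_{x\in K}U(x,\theta)$, attained at $x_K(\theta)$. Define

$$\Gamma(K):=(2\pi)^{-N/2}\int e^{-U_K(\theta)}\,d\theta,\qquad \operatorname{cen}(K):=\mathbb E\,[x_K(\theta)],$$

where $\theta$ has density proportional to $e^{-U_K}$. Set $\Gamma(\emptyset)=0$. These objects replace the volume and the center of gravity. Like volume, $\Gamma$ is monotone under inclusion. Unlike volume, it is bounded below on nonempty sets.

**Lemma 5.** *Every nonempty compact convex $K\subseteq\mathcal Q$ satisfies $1\le\Gamma(K)\le e^{O(B_k)}$.*

**Lemma 6.** *If $\|w\|_{\mathcal H,\infty}\le1$ and $K'=\{x\in K:\langle w,x-\operatorname{cen}(K)\rangle\ge4/\sqrt k\}$, then $\Gamma(K')\le\frac45\Gamma(K)$.*

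The law of $x_K(\theta)$ need not be log-concave, so Grünbaum's inequality does not apply to it. The proof instead uses log-concavity of $\Gamma$ along parallel cuts, and strong convexity to make use of the margin.

### 5.1 Results on Best-Response Oracles

Set $k=\lceil16/\epsilon^2\rceil$ and $K_1=\mathcal Q$. While $K_t$ is nonempty, query $x_t=\operatorname{cen}(K_t)$, receive $w_t$, and set

$$K_{t+1}=\{x\in K_t:\langle w_t,x-x_t\rangle\ge\epsilon\}.$$

Output the queried point $\hat x$ with the largest value.

**Theorem 7.** *This algorithm stops after $O(B_{\lceil\epsilon^{-2}\rceil})$ calls, and $f(\hat x)\ge\max f-\epsilon$. Some mixture of the returned best responses forms an $\epsilon$-Nash equilibrium with $\hat x$. The first statement holds for any concave $f$ whose oracle returns values and supergradients with $\|w_t\|_{\mathcal H,\infty}\le1$.*

### 5.2 Results on Gradient Oracles

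When the reward vector is a Lipschitz function of the strategy, one extragradient step gives a cut with margin of order $\sqrt\epsilon$.

**Theorem 8.** *Let $F:\mathcal Q\to\mathbb R^{\mathcal E}$ be $L$-Lipschitz from $\|\cdot\|_{\mathcal H,1}$ to $\|\cdot\|_{\mathcal H,\infty}$. With $O(B_{\lceil L/\epsilon\rceil})$ evaluations of $F$, one can find points $u_t\in\mathcal Q$ and a probability vector $\lambda$ such that*

$$\max_{x\in\mathcal Q}\sum_t\lambda_t\langle F(u_t),x-u_t\rangle\le\epsilon .$$

*In particular, an $\epsilon$-Nash equilibrium of a two-player zero-sum EFG can be found with $O(B^{(1)}_k+B^{(2)}_k)$ gradient evaluations, where $k=\lceil1/\epsilon\rceil$.*

For general Lipschitz operators, mirror prox with DilEnt guarantees $O(\lceil L/\epsilon\rceil B_1)$ evaluations. Theorem 8 is never worse, and it is almost quadratically better on the example of Section 1 when $L/\epsilon=n$.

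## 6 Lower Bounds for Best-Response Oracles and Optimality

The hard games hide a point in a box that is contained in a linear image of $\mathcal Q$. A column of height $h$ in Lemma 2 supplies $\Omega(h)$ sides of this box. All columns must share one unit of probability, and giving row $s$ mass proportional to $s^{-3/4}$ serves every height at once. The proofs are in Appendix C.

Call $(a_i,r_i)_{i\in I}$ a *box of $\mathcal Q$* if $0<r_i\le1$, each $|a_i|$ is at most some kernel $y_i\in\mathcal Y$, and

$$\prod_{i\in I}[-r_i,r_i]\subseteq\{(\langle a_i,x\rangle)_{i\in I}:x\in\mathcal Q\}.$$

**Lemma 9.** *There is a universal $c>0$ such that, for every $k$, $\mathcal Q$ has a box with $r_i=c\rho_i/\sqrt k$, where $\rho_i\ge1$ and $\sum_i(1+\ln\rho_i)=\Omega(B_k)$.*

**Lemma 10.** *Given a box of $\mathcal Q$, let $m_i$ be the number of integers $\ell\ge1$ with $r_i9^{-\ell}>2\epsilon$. Then $\mathrm{BR}(\mathcal Q,\epsilon)\ge\frac16\sum_i m_i$.*

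**Theorem 11.** *There is a universal $\epsilon_0>0$ such that, for every treeplex $\mathcal Q$ and every $0<\epsilon\le\epsilon_0$,*

$$\mathrm{BR}(\mathcal Q,\epsilon)=\Theta\big(\ln|\mathcal V_{\lceil\epsilon^{-2}\rceil}|\big).$$

By Theorem 7, this is also the first-order complexity of concave maximization over $\mathcal Q$ with supergradients in the unit treeplex $\ell_\infty$ ball. Randomization saves at most a constant factor. The DilEnt guarantee is optimal offline precisely when $\ln|\mathcal V_k|=\Omega(k\ln|\mathcal V|)$, that is, when summing $k$ pure strategies can preserve a constant fraction of their information.

## 7 Conclusion, Limitations, and Open Questions

The number of pure strategies determines minimax regret on a treeplex. We have shown that the number of sums of $\epsilon^{-2}$ pure strategies determines the cost of solving a fixed game by best responses.

Our bounds count oracle calls only. The point $\operatorname{cen}(K)$ is an integral against a log-concave density in $N$ dimensions, and we do not analyze the cost of computing it. Whether $O(B_k)$ calls are possible with nearly linear time per call is open.

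The lower bound is worst-case over the opponent and chance, and it does not constrain algorithms that read the game tree directly. Finally, we do not claim that Theorem 8 is tight. For matrix games, bilinearity is known to allow a better exponent of $1/\epsilon$ [16].

## A Proof of the Counting Lemmas

Throughout this appendix, $\phi(t):=\ln(1+t)$.

### A.1 Proof of Lemma 1

We construct the vectors from the bottom up, for every non-root sequence and every decision point. With $n$ the number of pure strategies and $d$ the number of vectors, we show $n\le2^{3d-2}$ at nonterminal sequences and $n\le2^{3d-1}$ at decision points.

**Case 1: a terminal.** Take $d=0$. Here $n=1$.

**Case 2: a nonterminal sequence.** Take the vectors of all children, extended by zero. Pure strategies of the children can be chosen independently, so all sign patterns occur. There are at least two children, so $n\le\prod_j2^{3d_j-1}\le2^{3d-2}$.

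**Case 3: a decision point.** Let action $a$ have parameters $n_a,d_a$, and put $d=\lfloor\log_2\sum_a2^{d_a}\rfloor$. Then $d\ge1$ and $d\ge d_a$.

List the actions by decreasing $d_a$. Assign to them consecutive blocks of $2^{d_a}$ strings of $\{\pm1\}^d$, in lexicographic order, until the strings run out. The block sizes are nonincreasing powers of two, so the block of $a$ consists of all strings with some prefix $\pi_a$ of length $d-d_a$.

On the subtree of such an action, let $b_l$ be $\pi_a[l]$ times any kernel for $l\le d-d_a$, and use the child's own vectors for the remaining $l$. On actions without a block, let $b_l$ be any kernel. Each $|b_l|$ is a kernel, and all patterns occur. Finally, $n_a\le2^{d_a}2^{2d-2}$ for every action, terminal or not. Hence $n\le2^{d+1}2^{2d-2}=2^{3d-1}$.

A bundle with at least two members is handled by Case 3. A bundle with one member is a nonterminal sequence and is handled by Case 2. ∎

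### A.2 Proof of Lemma 2

Contract each bundle to a leaf below its decision point. We arrange all cells from the bottom up, maintaining (a) and (b) within each subtree.

- A bundle gives a single row. A remaining terminal gives the empty diagram.
- At a sequence, place the children's columns side by side and sort them by height. Columns are unchanged, and a child's kernel extends by zero. Row $s$ is the union of the children's rows $s$, whose pure strategies can be played together.
- At a decision point, stack the children's rows and sort them by length. Rows are unchanged, and a child's pure strategy extends by zero. Column $l$ is the union of the children's columns $l$, and one kernel from each child combines into a kernel.

Now delete all rows after the $k$-th.

**The first inequality.** Let $z$ attain $W_k$. A cell $b$ of $G$ has $\langle|b|,z\rangle=z[G]$. By (b), these masses sum to at most $k$ in each column of the untruncated diagram. If the column has height $H$ and $h=\min\{H,k\}$, Jensen's inequality gives

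$$\sum_{\text{cells of the column}}\phi(z[G])\le H\ln(1+k/H)\le\frac{h\ln(1+k/h)}{\ln2}.$$

Since $\ln n_G\le3d_G\ln2$, summing over columns gives $W_k\le3Y_k$.

**The second inequality.** Take $\lceil\sqrt{k/s}\rceil$ copies of $v_s$ for each row $s$. This makes at most $3k$ pure strategies, and we pad to exactly $3k$. A bundle $G$ with a cell in row $s$ is reached by $q_G\ge\sqrt{k/s}$ of them. Their behavior inside $G$ can be changed freely without affecting anything outside $G$.

By Lemma 1, the inner product of their sum with a cell of $G$ can therefore take $q_G+1$ values, independently across all cells. Hence

$$3B_k\ge B_{3k}\ge\sum_l h_l\ln\big(1+\sqrt{k/h_l}\big)\ge Y_k/2.\qquad∎$$

### A.3 Proof of Lemma 3

We use three elementary bounds: $g(t)\ge\min\{1,t\}$; $g(t)\le t\ln(2e/t)$ for $t\le1$; and $g(t)\le3\phi(t)$ for $t\ge1$.

Fix $z\in k\mathcal Q$. Call a sequence or decision point *heavy* if its $z$-value is at least $1$, and *light* otherwise. Let $\mathcal L$ be the set of light sequences $ja$ with $j$ heavy. Every light decision point lies below exactly one member of $\mathcal L$. Define

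$$\Lambda(z):=\sum_{j\text{ heavy}}\sum_a g(z[ja])+\sum_{\sigma\in\mathcal L}z[\sigma]\ln n_\sigma .$$

**Step 1: $S(z)\le\Lambda(z)$.** At heavy $j$, drop the term $-g(z[j])$. At light $j$, superadditivity of $(1+t)\ln(1+t)$ bounds the summand of $S$ by $\sum_a z[ja]\ln(z[j]/z[ja])$. By the entropy bound in Section 3, these terms total at most $z[\sigma]\ln n_\sigma$ below each $\sigma\in\mathcal L$.

**Step 2: $\nu(z)\le2\Lambda(z)$.** Terminals with a heavy parent are covered by $\min\{1,t\}\le g(t)$. Every other terminal lies strictly below some $\sigma\in\mathcal L$. If a pure strategy of that subtree reaches $\ell$ terminals, its actions at their $\ell$ parents can be switched independently, so $2^\ell\le n_\sigma$. These terminals therefore have total mass at most $z[\sigma]\log_2n_\sigma$.

**Step 3: $B_k\le\max_z\Lambda(z)$.** Let $Z$ be uniform on $\mathcal V_k$ and $z=\mathbb EZ$. Then $Z$ is determined by the integers $Z[ja]$ with $j$ heavy for $z$, together with its restrictions to the subtrees of $\mathcal L$. Each $Z[ja]$ has entropy at most $g(z[ja])$. Given $Z[\sigma]$, the restriction below $\sigma$ has at most $n_\sigma^{Z[\sigma]}$ possible values. The chain rule gives $B_k\le\Lambda(z)$.

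**Step 4: $\sum_j\phi(z[j])\le3W_k$.** Call $j$ a *bottom* point if all its actions are terminal. Working downward, at every other decision point move the mass of terminal actions to a nonterminal action. This gives $z'\in k\mathcal Q$ with $z'[j]\ge z[j]$ for all $j$.

Let $P_j$ be the sum of $\phi(z'[j'])$ over decision points $j'$ in the subtree of $j$, and let $P_j^0$ be the same sum over bottom points. We claim that $P_j\le2P^0_j-\phi(z'[j])$. This is an equality at bottom points. At any other $j$, the normalization and subadditivity of $\phi$ give

$$\sum_a\sum_{j'\in\mathcal C_{ja}}\phi(z'[j'])\ge2\sum_a\phi(z'[ja])\ge2\phi(z'[j]),$$

and the claim follows by induction. The action sets of bottom points form a disjoint family of bundles. Hence $\sum_j\phi(z[j])\le2W_k/\ln2\le3W_k$.

**Step 5: $\Lambda(z)\le36W_k$.** We split the actions at each heavy $j$ into three kinds.

*Heavy nonterminal actions.* Each contributes at most $3\phi(z[j'])$, where $j'$ is one of its children.

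*Heavy terminal actions.* Pair them up. A pair $G$ contributes at most $6\phi(z[G])\le9\ln n_G\cdot\phi(z[G])$. A possible unpaired action contributes at most $3\phi(z[j])$.

*Light actions.* Split them greedily into full groups of mass in $[1,2)$ and at most one leftover group of mass below $1$. By Jensen's inequality, a group $G$ of mass $t$ contributes at most

$$\sum_{\sigma\in G}z[\sigma]\ln\frac{2e\,n_\sigma}{z[\sigma]}\le t\ln\frac{2e\,n_G}{t}\le2\ln n_G\cdot\phi(t)+2.$$

A full group has at least two members, so it is a bundle, and it contributes at most $7\ln n_G\cdot\phi(t)$. For the leftover group, $2\le3\phi(z[j])$, and the other term vanishes unless the group is a bundle.

All the bundles used here form a disjoint family. Therefore $\Lambda(z)\le9W_k+9\sum_j\phi(z[j])\le36W_k$. Together with Steps 1–3, this proves the lemma. ∎

## B Proof of Oracle Upper Bounds

### B.1 Proof of Lemma 4

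By continuity it suffices to work in the relative interior of $\mathcal Q$. Let $z=kx$, let $\Delta$ be a direction parallel to $\mathcal Q$, and put $u=k\Delta$. We have $-g''=1/q$, where $q(t)=t(1+t)$ is superadditive. By Cauchy–Schwarz,

$$\sum_a\frac{u[ja]^2}{q(z[ja])}\ge\frac{u[j]^2}{\sum_a q(z[ja])}\ge\frac{u[j]^2}{q(z[j])}.$$

So each summand $S_j$ of $S$ is concave, and $U$ is jointly convex.

For $y\in\mathcal Y$, the kernel constraints give the telescoping identity

$$\sum_j y[j]S_j(z)=\sum_{\sigma\in\mathcal E}y[\sigma]g(z[\sigma])-g(k).$$

Since $0\le y\le1$ and $1/q(t)+1\ge1/t$, the second derivative of $U(\cdot,\theta)$ along $\Delta$ is at least

$$\sum_{\sigma\in\mathcal E}y[\sigma]u[\sigma]^2\Big(\frac1{q(z[\sigma])}+1\Big)\ge\sum_{\sigma\in\mathcal E}\frac{y[\sigma]u[\sigma]^2}{z[\sigma]}\ge\frac{\langle y,|u|\rangle^2}{\langle y,z\rangle}=k\langle y,|\Delta|\rangle^2 .$$

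Maximizing over $y$ finishes the proof. ∎

### B.2 Proof of Lemma 5

The function $g$ is subadditive, so $S\ge0$. For any $x\in K$ we then have $U_K(\theta)\le\frac12\|kx-\theta\|_2^2$, which gives $\Gamma(K)\ge1$.

For the upper bound, round $z=kx$ to a random $Z\in\mathcal V_k$ as in Section 3. Each coordinate has variance at most $\min\{1,z[\sigma]\}$, so

$$\min_{Z'\in\mathcal V_k}\|Z'-\theta\|_2^2\le\mathbb E\|Z-\theta\|_2^2\le\|z-\theta\|_2^2+\nu(z).$$

Lemma 3 now gives

$$e^{-U_K(\theta)}\le e^{72W_k}\sum_{Z'\in\mathcal V_k}e^{-\|Z'-\theta\|_2^2/2}.$$

Integrating yields $\ln\Gamma(K)\le72W_k+B_k$, which is $O(B_k)$ by Lemma 2. ∎

### B.3 Proof of Lemma 6

Put $\xi(x)=\sqrt k\langle w,x-\operatorname{cen}(K)\rangle$ and $X=\xi(x_K(\theta))$, where $\theta$ has density proportional to $e^{-U_K}$. Then $\mathbb EX=0$. By Lemma 4 and duality of the norms, every $x\in K$ satisfies

$$U(x,\theta)\ge U_K(\theta)+\tfrac k2\|x-x_K(\theta)\|_{\mathcal H,1}^2\ge U_K(\theta)+\tfrac12(\xi(x)-X)^2.\tag{1}$$

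Define $\Phi(s)=\Gamma(K\cap\{\xi\le s\})/\Gamma(K)$. The function

$$(s,\theta)\mapsto\min\{U(x,\theta):x\in K,\ \xi(x)\le s\}$$

is convex, because $U$ is jointly convex. Marginals of log-concave functions are log-concave [17], so $\Phi$ is log-concave.

When $X\le s$, the constraint $\xi\le s$ does not change the minimum. Hence $\Phi(s)\ge\Pr[X\le s]$, and so $\Phi(X)$ stochastically dominates a uniform variable on $[0,1]$. By Jensen's inequality,

$$\ln\Phi(0)\ge\mathbb E\ln\Phi(X)\ge\int_0^1\ln t\,dt=-1 .$$

Write $t_+=\max\{t,0\}$. Applying (1) on $\{\xi\le0\}$ and on $\{\xi\ge4\}$ gives

$$e^{-1}\le\Phi(0)\le\mathbb E\,e^{-X_+^2/2},\qquad \frac{\Gamma(K')}{\Gamma(K)}\le\mathbb E\,e^{-(4-X)_+^2/2}.$$

For every value of $X$, one of the two integrands is at most $e^{-2}$ and the other is at most $1$. Therefore $\Gamma(K')/\Gamma(K)\le1+e^{-2}-e^{-1}<4/5$. ∎

### B.4 Proof of Theorem 7

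Since $\epsilon\ge4/\sqrt k$, Lemma 6 gives $\Gamma(K_{t+1})\le\frac45\Gamma(K_t)$. By Lemma 5, the set is empty after $O(B_k)=O(B_{\lceil\epsilon^{-2}\rceil})$ rounds.

Each $x\in\mathcal Q$ is removed in some round $t$, and then

$$f(x)\le f(x_t)+\langle w_t,x-x_t\rangle<f(\hat x)+\epsilon .$$

In a game, $f(x_t)=\langle w_t,x_t\rangle$, so the same inequality gives $\max_x\min_t\langle w_t,x\rangle\le f(\hat x)+\epsilon$. By the minimax theorem, a mixture of the $w_t$ holds every strategy to $f(\hat x)+\epsilon$, while $\hat x$ guarantees $f(\hat x)$. ∎

### B.5 Proof of Theorem 8

Take $k=\lceil36L/\epsilon\rceil$ and $K_1=\mathcal Q$. While $K_t$ is nonempty, put $x_t=\operatorname{cen}(K_t)$ and

$$u_t\in\arg\max_{u\in\mathcal Q}\big\{\langle F(x_t),u\rangle-L\|u-x_t\|_{\mathcal H,1}^2\big\},\qquad K_{t+1}=\{x\in K_t:\langle F(u_t),x-u_t\rangle\ge\epsilon\}.$$

Let $\delta=\|u_t-x_t\|_{\mathcal H,1}$. Optimality of $u_t$ gives a subgradient $p$ of the penalty such that

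$$\|p\|_{\mathcal H,\infty}=2L\delta,\qquad\langle p,u_t-x_t\rangle=2L\delta^2,\qquad\langle F(x_t)-p,x-u_t\rangle\le0\quad(x\in\mathcal Q).$$

Put $w=F(u_t)-F(x_t)+p$. Then $\|w\|_{\mathcal H,\infty}\le3L\delta$ and $\langle w,u_t-x_t\rangle\ge L\delta^2$. Every $x\in K_{t+1}$ satisfies $\langle w,x-u_t\rangle\ge\epsilon$, so

$$\langle w,x-x_t\rangle\ge\epsilon+L\delta^2\ge2\delta\sqrt{\epsilon L}\ge\frac4{\sqrt k}\|w\|_{\mathcal H,\infty}.$$

If $w=0$, then $K_{t+1}$ is empty. Otherwise Lemma 6 applies to the normalized $w$. So the set is empty after $O(B_k)$ rounds of two evaluations each. At that point $\max_x\min_t\langle F(u_t),x-u_t\rangle\le\epsilon$, and the minimax theorem supplies $\lambda$.

For a zero-sum game, write the payoffs so that they lie in $[0,1]$ and sum to one. The product $\mathcal Q^{(1)}\times\mathcal Q^{(2)}$ is the treeplex obtained by identifying the two roots. Its norm is the maximum of the two norms, its dual norm is the sum of the dual norms, and $B_k=B_k^{(1)}+B_k^{(2)}$.

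The pair $F$ of reward vectors is linear and $2$-Lipschitz, and $\langle F(u),u\rangle=1$. For $\bar u=\sum_t\lambda_tu_t$, the guarantee therefore reads $\max_x\langle F(\bar u),x-\bar u\rangle\le\epsilon$. Thus $\bar u$ is an $\epsilon$-Nash equilibrium. ∎

## C Proof of Oracle Lower Bounds

### C.1 Proof of Lemma 9

We need a standard fact on Euclidean sections of $\ell_1$ (cf. [18]). There is $\gamma\in(0,1]$ such that, for every $h\ge1$ and $p=\lceil\gamma h\rceil$, some $R\in\{\pm1\}^{p\times h}$ satisfies

$$\|R^\top u\|_1\ge\gamma h\|u\|_2\quad\text{for all }u\in\mathbb R^p.\tag{2}$$

We recall the argument. The case $p=1$ is trivial, so assume $h>1/\gamma$ and $p\le2\gamma h$. Choose $R$ uniformly at random. For a unit vector $u$, the Paley–Zygmund inequality shows that each entry of $R^\top u$ has magnitude at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|R^\top u\|_1\ge h/32$ except with probability $e^{-h/32}$. Also, $R$ has operator norm at most $C\sqrt h$ with probability at least $1/2$, for a universal $C\ge1$. For small $\gamma$, a union bound over a $1/(64C)$-net of size at most $(192C)^p$ gives a matrix with $\|R^\top u\|_1\ge h/64$ on the whole sphere.

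Now take the diagram of Lemma 2 and put $\mu_s=\frac14k^{-1/4}s^{-3/4}$. Since $\sum_{s\le k}\mu_s\le1$, some mixture $x^0$ of the strategies $v_s$ has $x^0[G]\ge\mu_s$ whenever $G$ has a cell in row $s$.

The part of $x^0$ inside a bundle $G$ can be replaced by $x^0[G]$ times any strategy of $G$, independently across bundles. By Lemma 1 and convexity, we can thus prescribe the values $\langle b,x\rangle$ of all cells simultaneously, with any value in $[-\mu_h,\mu_h]$ for a cell in a column of height $h$.

For a column with cells $b_1,\dots,b_h$, take $R$ from (2) and define $a_i=\sum_sR_{is}b_s$ for $i\le p$. By Lemma 2(b), $|a_i|$ is at most a kernel. The support function of $R[-\mu_h,\mu_h]^h$ at $u$ is

$$\mu_h\|R^\top u\|_1\ge\gamma\mu_h\sqrt h\,\|u\|_1 .$$

So this set contains $[-r,r]^p$, where

$$r=\gamma\mu_h\sqrt h=\frac{\gamma}{4\sqrt k}\,(k/h)^{1/4}\le1.$$

Collecting the vectors of all columns gives a box with $c=\gamma/4$ and $\rho_i=(k/h)^{1/4}$. Finally, by Lemmas 2 and 3,

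$$\sum_i(1+\ln\rho_i)\ge\sum_l\gamma h_l\big(1+\tfrac14\ln(k/h_l)\big)\ge\tfrac\gamma4Y_k=\Omega(B_k).\qquad∎$$

### C.2 Proof of Lemma 10

Let $M=\sum_im_i$, and assume $M\ge1$.

**The game.** Draw independent uniform signs $\beta_{i,\ell}$ for $1\le\ell\le m_i$. Define

$$\delta_{i,\ell}=\tfrac12r_i3^{-\ell},\qquad\tau_{i,1}=0,\qquad\tau_{i,\ell+1}=\tau_{i,\ell}+2\beta_{i,\ell}\delta_{i,\ell},$$

$$D_{i,\ell}(x)=3^{-\ell}\Big(\delta_{i,\ell}-\beta_{i,\ell}\big(\langle a_i,x\rangle-\tau_{i,\ell}\big)\Big).$$

The opponent's strategies are the pairs $(i,\ell)$, in a fixed order, with reward vectors

$$w_{i,\ell}=\Big(\tfrac12-3^{-\ell}(\delta_{i,\ell}+\beta_{i,\ell}\tau_{i,\ell})\Big)y_i+3^{-\ell}\beta_{i,\ell}\,a_i .$$

Since $\delta_{i,\ell}+|\tau_{i,\ell}|\le r_i/2\le1/2$, we have $|w_{i,\ell}-y_i/2|\le y_i/2$, so these vectors are feasible. Moreover $f=\frac12-\max_{i,\ell}D_{i,\ell}$.

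The box provides $x^*\in\mathcal Q$ with $\langle a_i,x^*\rangle=\tau_{i,m_i+1}$ for all $i$. We have

$$\beta_{i,\ell}(\tau_{i,m_i+1}-\tau_{i,\ell})\ge2\delta_{i,\ell}-2\sum_{\ell'>\ell}\delta_{i,\ell'}\ge\delta_{i,\ell},$$

so $f(x^*)\ge1/2$.

**Answering a query.** Put

$$\bar D_{i,\ell}(x)=3^{-\ell}\big(\delta_{i,\ell}+|\langle a_i,x\rangle-\tau_{i,\ell}|\big).$$

This quantity depends only on the signs $\beta_{i,\ell'}$ with $\ell'<\ell$. It has three further properties:

- $\bar D_{i,\ell}(x)\ge r_i9^{-\ell}/2>\epsilon$;
- $D_{i,\ell}(x)\le\bar D_{i,\ell}(x)$, with equality for at least one value of $\beta_{i,\ell}$;
- $\bar D_{i,\ell+1}(x)\le3^{-\ell-1}\big(\tfrac73\delta_{i,\ell}+|\langle a_i,x\rangle-\tau_{i,\ell}|\big)<\bar D_{i,\ell}(x)$.

We reveal signs only as needed. The *frontier* consists of the first unrevealed pair $(i,\ell)$ for each $i$. On query $x$, repeatedly reveal the frontier pair with the largest $\bar D_{i,\ell}(x)$, breaking ties by the fixed order. Stop when the pair just revealed has $D_{i,\ell}(x)=\bar D_{i,\ell}(x)$, or when no unrevealed pair remains.

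At that moment no unrevealed pair can be the first maximizer of $D$. The oracle's answer is therefore determined by the revealed signs, and the other signs remain independent and uniform. Each revelation stops the procedure with probability at least $1/2$. So a query reveals at most two signs in expectation.

**Counting.** Consider an algorithm that makes at most $T$ queries and succeeds with probability at least $2/3$. Run the procedure once more on its output $\hat x$. If it stops by equality, then $f(\hat x)<1/2-\epsilon$ and the algorithm fails.

Success thus requires that all $M$ signs be revealed. Markov's inequality gives $2/3\le2(T+1)/M$. Also $T\ge1$, since with no query the first revelation already causes failure with probability at least $1/2$. Hence $2T\ge T+1\ge M/3$. ∎

### C.3 Proof of Theorem 11

The upper bound is Theorem 7. For the lower bound, let $\epsilon_0=c/19$ and apply Lemma 9 with $k=\lfloor(\epsilon_0/\epsilon)^2\rfloor\ge1$. Then $r_i\ge19\epsilon\rho_i$, so

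$$m_i\ge1+\lfloor\log_9\rho_i\rfloor\ge\tfrac15(1+\ln\rho_i).$$

Lemma 10 gives $\mathrm{BR}(\mathcal Q,\epsilon)=\Omega(B_k)$. Since $\lceil\epsilon^{-2}\rceil=O(k)$, subadditivity gives $B_k=\Omega(B_{\lceil\epsilon^{-2}\rceil})$. ∎
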